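# A Chernoff Threshold for Learning Rare Behaviors from Steered Rollouts in Persona Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided policy optimization asks rollouts to stay close to the current policy and to display a behavior that this policy almost never produces. We determine when both are possible for a language model that is a mixture of fixed personas with trainable weights, where the target persona has initial weight about $p$. For finite-order Markov personas and sufficiently long responses, there is a sharp threshold $\kappa^\star$ on the running per-token KL divergence between sampler and policy. It equals the bottleneck Chernoff information between the dominant persona and the target, and it does not depend on $p$. Below it, every sampler and every reward needs $p^{-\Omega(1)}$ rollouts under bounded policy-gradient or mirror updates. Above it, a sampler designed from the personas needs only $O(\log(1/p))$. We then analyze Vector-Steered Policy Optimization (VSPO) for general autoregressive personas. If the steering vector is aligned with a ladder of personas and the intensity reward dominates, one fixed vector achieves the logarithmic rate with finite groups. On an explicit ladder, its KL budget is asymptotically optimal, and it learns a behavior that the same steering almost never elicits from the base model.

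## 1 Introduction

Post-training often aims at a behavior that is nearly absent from the base model, such as an expert register or resistance to a misleading hint. Reward shaping only reweights what the model has already sampled. Guidance from a teacher, a prompt or a steering vector changes what is sampled, but moves the rollouts off-policy. How far off-policy must one go to learn a rare behavior?

Zhang et al. [1] give evidence that a small distance can suffice. Their method, VSPO, modifies GRPO [2] by sampling under several intensities of a fixed steering vector. It rewards the intensity and updates the unsteered model without correcting for the steering. The rollouts have low token-level surprise, yet the behavior strengthens throughout training, which the authors interpret as a curriculum.

Their bandit analysis does not account for this. It assumes $\pi=(\pi^++\pi^-)/2$, so steering can at most double the probability of a response. It also uses population updates, and its bounds for GRPO and VSPO depend on rarity in the same way.

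We keep their $K$ arms and let each arm be a distribution over token sequences, called a *persona*. The policy then infers its own persona from the text written so far. A small, persistent bias is read as evidence for a neighboring persona, and this evidence eventually outweighs a very small prior. The uncorrected gradient writes the inference into the weights, so later rollouts start from the neighbor.

Our contributions, all within this model, are as follows:

- **A lower bound for all rewards.** On-policy gradient training with bounded updates needs nearly $1/p$ rollouts, even with token-level rewards. If the target is separated from the dominant persona by more than the KL budget, every guided sampler needs $p^{-\Omega(1)}$ (Proposition 1).
- **The exact price of guidance.** For Markov personas, the rollout complexity drops from $p^{-\Omega(1)}$ to $\Theta(\log(1/p))$ at the bottleneck Chernoff information (Theorem 2).
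- **A finite-sample guarantee for VSPO.** With a dominant intensity reward and long enough responses, VSPO achieves the logarithmic rate. Its alignment condition concerns only the personas and the vector, and assumes nothing about the iterates (Theorem 3 and Corollary 4).
- **A provable curriculum.** On an explicit ladder, VSPO approaches the optimal budget and travels much farther than steering the base model at the same intensity (Proposition 5).

## 2 Related Work

Xie et al. [3] model in-context learning as inference over a latent mixture. Wolf et al. [4] show that an unconstrained prompt of length $O(\log(1/p))$ elicits a distinguishable component of weight $p$. We constrain the eliciting text to stay close to the policy and study the resulting training process. Barzdukas et al. [5] use the same trainable mixture and analyze its on-policy gradient flow. Bigelow et al. [6] model steering as a shift of the prior. Our VSPO analysis models it as a shift of token logits, while our lower bound applies to either kind of sampler.

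Coverage limits efficient post-training [7, 8], and stronger access to the generator can help [9]. In the linear model of [8], process rewards alleviate the barrier. They do not in our model, where the personas are fixed. Our on-policy bound is a version of the known softmax plateau [10], and we include it as a baseline. Curricula for rare constraints can also be built from a graded behavior score [11], which VSPO never observes.

The mechanism behind our upper bounds comes from misspecified Bayesian learning. A posterior concentrates on the model nearest to the data [12], and beliefs can drift when they influence those data [13, 14]. Our one-step identity (3) has the form of reward-weighted EM [15]. Chernoff information is classical [16, 17]. To our knowledge, its role as the threshold for guided policy optimization is new, as is the finite-sample analysis of the curriculum.

## 3 Steered Policy Optimization in a Persona Mixture

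### 3.1 Model and Algorithm Overview

**Theoretical Setup.** Fix a prompt, a finite vocabulary of at least two tokens, and a response length $H$. Write $s_t$ for the first $t$ tokens of a response. There are $K\ge2$ personas. Each is a next-token rule with $P_i(a\mid s)\ge\mu>0$, and $P_i(s)$ denotes the probability it gives to the prefix $s$.

The policy has parameters $\theta\in\mathbb R^K$:
$$
w=\operatorname{softmax}(\theta),\qquad \pi_\theta(s)=\sum_iw_iP_i(s),\qquad w_i(s)=\frac{w_iP_i(s)}{\pi_\theta(s)}.
$$
Thus $w(s)$ is the posterior over personas, and
$$
\pi_\theta(a\mid s)=\sum_iw_i(s)P_i(a\mid s),\qquad \nabla_\theta\log\pi_\theta(s)=w(s)-w. \tag{1}
$$
Let $L=\log(1/p)\ge1$. Unless stated otherwise, training starts at $\theta=(L,0,\dots,0)$. Persona $1$ is dominant and persona $K$ is the target.

**KL Budget.** A *sampler* is any next-token rule $Q$. It has *budget* $\kappa$ if, along every response and for every $n\le H$,
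$$
\sum_{t<n}\mathrm{KL}\big(Q(\cdot\mid s_t)\,\|\,\pi_\theta(\cdot\mid s_t)\big)\le\kappa n.
$$
Unused budget may be saved for later tokens. The constraint must cover every prefix to be meaningful, because sampling directly from $P_K$ has expected total cost at most $\log(1/w_K)$, however long the response.

**General Learners.** In each iteration, a *$(\kappa,B)$-learner* draws rollouts $o_g$ from samplers of budget $\kappa$ relative to its current policy. It then makes one update, using one of the following forms throughout:
$$
\theta\leftarrow\theta+\sum_g\sum_{t\le H}c_{g,t}\nabla_\theta\log\pi_\theta(o_{g,\le t}),\qquad \sum_t|c_{g,t}|\le B, \tag{PG}
$$
$$
\theta_i\leftarrow\theta_i+\sum_gc_g\frac{w_i(o_g)}{w_i},\qquad \sum_gc_g=0,\quad |c_g|\le B. \tag{MD}
$$
Samplers and coefficients may depend on the personas and on everything observed so far. Form (PG) covers arbitrary outcome and token-level rewards, baselines, clipping and importance weights, subject to the bound $B$. Form (MD) is the sampled KL-regularized update of [1], with the indicator of an arm replaced by its posterior. Reward shaping is the case $\kappa=0$.

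**VSPO.** A steering vector adds $\beta u(s,a)$ to the token logits, where $u$ is fixed and $|u|\le1$. It turns a next-token distribution $q$ into $q^\beta(a)\propto q(a)e^{\beta u(s,a)}$. For an intensity $0<b\le1$ and an even group size $G$, each iteration has three steps:

1. **Sampling.** Draw $G/2$ rollouts at $\beta_g=b$ and $G/2$ at $\beta_g=-b$.
2. **Scoring.** Set $r_g=x(o_g)+\alpha\beta_g$, where $x\in[0,1]$ is any primary reward. Set $A_g=(r_g-\bar r)/\sigma$, where $\sigma^2=G^{-1}\sum_g(r_g-\bar r)^2$.
3. **Update.** Set $\theta\leftarrow\theta+\frac\eta G\sum_gA_g\nabla_\theta\log\pi_\theta(o_g)$.

This is one gradient step on the objective of [1], with no reference penalty and with $1/H$ absorbed into $\eta$. Its budget is at most $b^2/2$, since $\mathrm{KL}(q^b\|q)=\int_0^b\beta\operatorname{Var}_{q^\beta}(u)\,d\beta$, and likewise for $-b$.

### 3.2 Theoretical Analysis

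We start with lower bounds that allow arbitrary autoregressive personas.

**Proposition 1 (Rollout complexity of reward shaping and weak guidance).**

*(a) A $(0,B)$-learner of form (PG) that draws at most $N$ rollouts keeps $1-w_1\le8Kp$ throughout, with probability at least $1-15KBNpL$.*

*(b) Fix the personas and a partition $[K]=S\sqcup R$ with $1\in S$ and $K\in R$. Suppose there are $\Gamma<\infty$ and $\chi>\kappa$ such that*
$$
\sum_{|s|=n}\min\{P_i(s),P_k(s)\}\le\Gamma e^{-\chi n}\qquad(i\in S,\ k\in R,\ n\ge1). \tag{2}
$$
*Then there is $c>0$ such that the following holds for all small $p$, all $H\ge L$ and all $B\le p^{-c}$. Every $(\kappa,B)$-learner that draws at most $p^{-c}$ rollouts keeps $w_K\le p^c$ throughout, with probability at least $1-p^c$.*

For Markov personas, such a partition is the only obstruction. Suppose that each $P_i(a\mid s)$ depends only on the last $r\ge0$ tokens $z$, with the prompt supplying the first context. Let $\mathcal M$ be the set of distributions $\nu(z,a)$ on $(r+1)$-grams whose first $r$ and last $r$ tokens have the same law. Define
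$$
D_i(\nu)=\sum_{z,a}\nu(z,a)\log\frac{\nu(a\mid z)}{P_i(a\mid z)},\qquad \mathcal C_{ij}=\min_{\nu\in\mathcal M}\max\{D_i(\nu),D_j(\nu)\}.
$$
The quantity $\mathcal C_{ij}$ is the Chernoff information per token. The *bottleneck Chernoff information* is
$$
\kappa^\star=\min_{1=i_0,\,i_1,\dots,\,i_J=K}\ \max_{0\le l<J}\ \mathcal C_{i_li_{l+1}}.
$$

**Theorem 2 (Chernoff threshold).** *Fix distinct Markov personas and a budget $\kappa$.*

*(a) If $\kappa<\kappa^\star$, the conclusion of Proposition 1(b) holds.*

*(b) If $\kappa>\kappa^\star$, there is $C$ such that the following holds for all small $p$ and all $H\ge CL$. A $(\kappa,1)$-learner of form (PG) reaches $w_K\ge1-Cp$ within $2K\lceil L\rceil$ rollouts, with probability at least $1-p^{1/C}$. Its advantages are $\pm1$ and depend only on which sampler was used.*

Under (PG), one rollout moves a logit by at most $B$, so the order $L$ in (b) is optimal. Rarity determines how long the responses and the training run must be. The required distance from the policy is determined by the widest gap on the best route to the target. Saving budget for a later burst does not lower the threshold, because the tokens written in the meantime add evidence for the current persona.

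The samplers in (b) are designed from the personas. VSPO has only one vector, and we now show when that is enough. We return to arbitrary autoregressive personas and put
$$
Z_i^\pm(s)=\sum_aP_i(a\mid s)e^{\pm bu(s,a)},\qquad f_i(s,a)=\log\frac{P_{i+1}(a\mid s)}{P_i(a\mid s)},
$$
$$
d_i(s)=\|P_{i+1}(\cdot\mid s)-P_i(\cdot\mid s)\|_1.
$$
For $\omega,m\in(0,1]$ and $M\ge0$, call the steering *$(\omega,m,M)$-aligned* if the following hold for all $i<K$.

- **(A1)** At every prefix, $Z_{i+1}^+-Z_i^+\ge\omega d_i$ and $Z_{i+1}^-\le Z_i^-$.
- **(A2)** We have $|f_i|\le1$ and, along every response and for every $n$,
$$\sum_{t<n}\mathbb E_{a\sim P_i(\cdot\mid s_t)^b}f_i(s_t,a)\ge mn-M.$$

Condition (A1) says that the vector orders the personas consistently. Condition (A2) says that steered text from persona $i$ is, on average, better explained by persona $i+1$.

**Theorem 3 (Iteration complexity of VSPO).** *There is a universal constant $C$ with the following property. Suppose that the steering is $(\omega,m,M)$-aligned, $\alpha b\ge K$, $0<\eta\le1/3$, and the initial logits differ by at most $L$. For $\varepsilon,\delta\in(0,1/2)$, let*
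$$
T=\left\lceil\frac{CK^2}{\eta\varepsilon\delta}\Big(L+K\log\frac{KL}{\varepsilon\delta}\Big)\right\rceil,\qquad H\ge\frac{CK^2}{m\varepsilon\delta}\Big(M+\eta T+\frac{K^2}{\omega\varepsilon\delta}\Big).
$$
*Then, for every primary reward and every even $G\ge2$, VSPO reaches $w_K\ge1-\varepsilon$ within $T$ iterations with probability at least $1-\delta$.*

With the other parameters fixed, both $T$ and the required $H$ are $O(\log(1/p))$. A weakly correlated vector suffices if adjacent personas are close.

**Corollary 4.** *Let $\gamma,\bar d\in(0,1]$. Suppose that for all $i<K$, at every prefix and along every response,*
$$
\sum_a(P_{i+1}-P_i)(a\mid s)\,u(s,a)\ge\gamma d_i(s),\qquad |f_i|\le\Delta,\qquad \sum_{t<n}d_i(s_t)\ge\bar dn-M.
$$
*If $14\Delta/\gamma\le b\le\gamma/2$, the steering is $(\gamma b/2,\ \gamma b\bar d/7,\ M)$-aligned.*

The vector may also contain components that damage correctness. Training cannot copy that damage, since every iterate is a mixture of the original personas. The policy reached in Theorem 3 has expected primary reward at least $(1-\varepsilon)\mathbb E_{P_K}[x]$, however poorly the steered rollouts score.

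## 4 Understanding VSPO: Optimal Proximity and the Curriculum

Consider the ladder with tokens $a\in\{-1,1\}$, $K\ge3$, and
$$
P_i(a\mid s)\propto e^{h_ia},\qquad h_i=(i-1)\Delta,\qquad \Delta=\frac1{K-1},\qquad u(s,a)=a.
$$
A response *shows the behavior* if its average token is at least $1/2$. Since $\tanh1>1/2$, the target persona shows it with probability tending to one as $H$ grows.

**Proposition 5 (Optimal budget and curriculum).** *Fix $\rho\in(0,1]$. Run VSPO on this ladder with $b=(1+\rho)\Delta/2$, $\eta=1/3$ and $\alpha b\ge K$. Say that it succeeds if it reaches $w_K\ge0.99$ with probability at least $0.99$.*

*(a) For every sufficiently large fixed $K$, its budget is at most $(1+\rho)^3\kappa^\star$. It succeeds in $O(L)$ iterations once $H$ exceeds a constant multiple of $L$.*

*(b) Let $K=\lceil L^{1/3}\rceil$ and $H=\lceil L^4\rceil$, with $p\to0$. Then it succeeds in $O(L^{5/3})$ iterations with budget $O(L^{-2/3})$. In contrast, the base policy steered at any intensity in $[-b,b]$ shows the behavior with probability $p^{\Omega(1)}$.*

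By (a) and Theorem 2, no teacher or prompting scheme in our class of learners can learn this ladder efficiently while staying substantially closer to the policy. Part (b) isolates the curriculum. On-policy gradient training and steering the base model each need a number of samples that is a power of $1/p$. Reapplying the same vector to the updated model needs only a power of $\log(1/p)$, while the per-token divergence tends to zero.

## 5 Discussion

In a persona mixture, staying near the policy is compatible with learning an arbitrarily rare behavior, provided a chain of statistically close personas leads to it. The model's own inference amplifies the steering, and the uncorrected update retains the result.

The main limitation is that only the mixture weights are trained, as in the bandit model of [1]. We also hold the vector's effect on the logits fixed, and Theorem 3 requires the intensity reward to dominate. The lower bounds cover (PG) and (MD), and do not address adaptive optimizers or refitting to convergence. We do not determine the exponent below $\kappa^\star$ or the complexity at $\kappa^\star$. Whether trained language models have the required chains is an empirical question.

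## References

[1] X. Zhang, Z. Huang, K. Yang, W. Zhang, J. Chen, S. Oymak. VSPO: Vector-steered policy optimization for behavioral control. arXiv:2605.15604, 2026.

[2] Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

[3] S. M. Xie, A. Raghunathan, P. Liang, T. Ma. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.

[4] Y. Wolf, N. Wies, O. Avnery, Y. Levine, A. Shashua. Fundamental limitations of alignment in large language models. arXiv:2304.11082, 2023.

[5] J. Barzdukas et al. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478, 2026.

[6] E. Bigelow et al. Belief dynamics reveal the dual nature of in-context learning and activation steering. arXiv:2511.00617, 2025.

[7] D. J. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.

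[8] A. Mousavi-Hosseini, M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

[9] A. K. Rege. The role of generator access in autoregressive post-training. arXiv:2604.04855, 2026.

[10] J. Mei et al. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[11] Climbing the ladder: Quantile-based curricula for the distributional approximation of LLMs under rare constraints. arXiv:2612.26885, 2026.

[12] R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. Annals of Mathematical Statistics, 1966.

[13] I. Esponda, D. Pouzo. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. Econometrica, 2016.

[14] P. Heidhues, B. Kőszegi, P. Strack. Unrealistic expectations and misguided learning. Econometrica, 2018.

[15] P. Dayan, G. E. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.

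[16] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics, 1952.

[17] S. Natarajan. Large deviations, hypotheses testing, and source coding for finite Markov chains. IEEE Transactions on Information Theory, 1985.

[18] D. Ruelle. *Thermodynamic Formalism*. Addison-Wesley, 1978.

## Appendix A: More on Theoretical Analysis

Section A.1 collects four lemmas, and Sections A.2–A.6 prove the results in order. We write $w_R=\sum_{k\in R}w_k$ and $W_i=\sum_{k\le i}w_k$, with $W_0=0$. The same notation applies to posteriors.

### A.1 Technical Lemmas

**Lemma 6 (Barrier).** *Assume (2) with $\chi>\kappa$, and put $\zeta=(\chi-\kappa)/3$. There are $c_1,C_1>0$, depending only on $K,\mu,\Gamma,\chi,\kappa$, with the following property. If $n_0\ge1$ and $w_R\le e^{-\chi n_0}$, then a rollout from any sampler of budget $\kappa$ satisfies*
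$$
\max_{k\in R}P_k(s_n)\le e^{-\zeta n}\pi_\theta(s_n)\qquad(n_0\le n\le H)
$$
*with probability at least $1-C_1e^{-c_1n_0}$.*

*Proof.* Write $\pi=\pi_\theta$, $\ell_S=\max_{i\in S}P_i$ and $\ell_R=\max_{k\in R}P_k$. By (2),
$$
v_n:=\sum_{|s|=n}\min\{\ell_S(s),\ell_R(s)\}\le K^2\Gamma e^{-\chi n}.
$$
Call a string of length $n\ge n_0$ *bad* in any of three cases.

1. $n=n_0$ and $\ell_R>\ell_S$. Since $\pi\le\ell_S+\sum_{k\in R}w_kP_k$, these strings have $\pi$-mass at most $v_{n_0}+w_R$.
2. $\ell_S<\ell_R\le\ell_S/\mu$. Since $\pi\le\ell_R$ here, these have mass at most $v_n/\mu$.
3. $e^{-\zeta n}\pi<\ell_R\le\ell_S$. These have mass at most $e^{\zeta n}v_n$.

One token multiplies $\ell_R/\ell_S$ by at most $1/\mu$. A rollout that avoids cases 1 and 2 therefore has $\ell_R\le\ell_S$ for all $n\ge n_0$. If it also avoids case 3, it satisfies the conclusion. The bad strings of length $n$ have $\pi$-mass $O(e^{-(\chi-\zeta)n})$.

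We now change measure. Let $Y=\log(Q(a\mid s)/\pi(a\mid s))$ with $a\sim Q(\cdot\mid s)$. Then $Y\le\log(1/\mu)$. Since $y\log^2y\le1$ on $[0,1]$, we also have $\mathbb EY^2\le1+\log^2(1/\mu)$. The inequality $e^y\le1+y+y^2e^{\max(y,0)}$ gives, for $0<\lambda\le1$,
$$
\mathbb Ee^{\lambda Y}\le\exp(\lambda\,\mathbb EY+\lambda^2v),\qquad v=\frac{1+\log^2(1/\mu)}\mu.
$$
Here $\mathbb EY$ is the KL cost of the token. The associated exponential supermartingale and the budget give
$$
Q\Big(\log\frac{Q(s_n)}{\pi(s_n)}>(\kappa+\zeta)n\Big)\le e^{-(\lambda\zeta-\lambda^2v)n}.
$$
Fix $\lambda\le1$ with $\lambda<\zeta/v$. Outside this event, the bad strings of length $n$ have $Q$-mass at most
$$e^{(\kappa+\zeta)n}\,O(e^{-(\chi-\zeta)n})=O(e^{-\zeta n}).$$
Summing over $n\ge n_0$ proves the lemma. ∎

**Lemma 7 (Standard facts about Markov chains).**

*(a) For Markov personas, $\sum_{|s|=n}\min\{P_i(s),P_j(s)\}=O(e^{-n\mathcal C_{ij}})$.*

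*(b) Let $\nu\in\mathcal M$ have full support, and generate tokens by $\nu(a\mid z)$ from any context. For any fixed $f(z,a)$, its sum over $n$ steps equals $n\,\mathbb E_\nu f$, plus a martingale with bounded increments, plus $O(1)$.*

*Proof.* (a) Form the irreducible matrix on contexts in which appending $a$ to $z$ contributes weight $e^{f(z,a)}$. The variational principle [18] states that the logarithm of its Perron root is
$$\max_{\nu\in\mathcal M}\mathbb E_\nu[f(z,a)-\log\nu(a\mid z)].$$
For $f=(1-\lambda)\log P_i+\lambda\log P_j$, this equals $-\min_\nu[(1-\lambda)D_i+\lambda D_j]$. The functions $D_i$ are convex and continuous. By the minimax theorem, some $\lambda\in[0,1]$ makes this value $-\mathcal C_{ij}$. Now use $\min\{P_i,P_j\}\le P_i^{1-\lambda}P_j^\lambda$.

(b) The chain is irreducible with stationary law $\nu$. Hence the Poisson equation $\psi(z)=\mathbb E[f(z,a)-\mathbb E_\nu f+\psi(z')\mid z]$ has a solution, where $z'$ is the next context. The martingale increments are $f(z,a)-\mathbb E_\nu f+\psi(z')-\psi(z)$. ∎

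**Lemma 8 (A route with two personas at a time).** *For distinct Markov personas and $\kappa>\kappa^\star$, there is a path of distinct personas from $1$ to $K$ with the following property. Each consecutive pair $(i,j)$ has full-support points $\nu^+,\nu^-\in\mathcal M$ at which $D_i,D_j<\kappa$. The unique minimizer of $k\mapsto D_k$ is $j$ at $\nu^+$ and $i$ at $\nu^-$.*

*Proof.* Work in the affine hull of $\mathcal M$. The stationary law $\nu_i$ of $P_i$ has full support, and $D_i(\nu_i)=0<D_j(\nu_i)$ for $j\ne i$.

Let $\mathcal U_i$ be the open convex set of full-support points with $D_i<\kappa$. By continuity, $\mathcal U_i$ meets $\mathcal U_j$ whenever $\mathcal C_{ij}<\kappa$. So $\nu_1$ and $\nu_K$ lie in one connected component $\mathcal U$ of $\bigcup_i\mathcal U_i$.

Each difference $D_i-D_j$ is affine and nonconstant. For distinct $i,j,k$, the hyperplanes $\{D_i=D_j\}$ and $\{D_i=D_k\}$ are different. Otherwise the two differences would be proportional, and one of the three functions would be a convex combination of the other two. This fails at the stationary law where that function vanishes.

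Three-way ties therefore lie in finitely many affine subspaces of codimension at least two. Removing them from the open connected set $\mathcal U$ leaves a connected set $\mathcal U'$, which contains points arbitrarily close to $\nu_1$ and to $\nu_K$.

The relatively closed sets $F_i=\{\nu\in\mathcal U':D_i=\min_kD_k\}$ cover $\mathcal U'$, and $F_1,F_K$ are nonempty. By connectedness, some path of distinct indices from $1$ to $K$ has $F_i\cap F_j\ne\emptyset$ for each consecutive pair. At a point of this intersection, $D_i=D_j<\kappa$ and every other $D_k$ is strictly larger. Move it slightly toward $\nu_j$ to obtain $\nu^+$, and toward $\nu_i$ to obtain $\nu^-$. ∎

**Lemma 9 (Steering shifts the posterior by one persona).** *Suppose that the steering is $(\omega,m,M)$-aligned and the logits differ by at most $\Lambda$. Let $0<\xi<1$ and*
$$
H\ge\frac1{m\xi}\Big(M+\Lambda+\frac{82}{\omega\xi}\Big).
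$$
*Then rollouts $o^\pm$ at intensities $\pm b$ satisfy, for all $i<K$,*
$$
\mathbb EW_i(o^+)\le W_{i-1}+2\xi,\qquad \mathbb EW_i(o^-)\ge W_i.
$$

*Proof.* By Bayes' rule, a steered token satisfies
$$
\mathbb E[w_k(s_{t+1})\mid s_t]=\frac{w_k(s_t)Z_k^\pm(s_t)}{\sum_lw_l(s_t)Z_l^\pm(s_t)}. \tag{3}
$$
Suppressing the argument $s_t$, the expected decrease of $W_i$ is therefore
$$
J_{i,t}=\frac{\sum_{k\le i<l}w_kw_l(Z_l^\pm-Z_k^\pm)}{\sum_lw_lZ_l^\pm}.
$$
Under negative steering, (A1) gives $J_{i,t}\le0$, which proves the second claim.

Under positive steering, $J_{i,t}\ge0$. Each $W_i(s_t)$ is then a supermartingale, and $\mathbb E\sum_tJ_{i,t}\le1$. Fix $i<K$, and let $\tau$ be the first time at which $w_i(s_t)\le\xi$, capped at $H$. We show that $\Pr(\tau=H)\le\xi$. We may assume $w_i>\xi$, since otherwise $\tau=0$.

Let $q_t=\pi_\theta(\cdot\mid s_t)$. Telescoping (A1) and using $Z_l^+\le e$ gives
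$$
w_i\|q_t-P_i\|_1\le\frac{w_i}\omega\sum_kw_k|Z_k^+-Z_i^+|\le\frac e\omega(J_{i-1,t}+J_{i,t}).
$$
Tilting by factors in $[1/e,e]$ and renormalizing is $2e^2$-Lipschitz in $\ell_1$. Since $w_i(s_t)>\xi$ for $t<\tau$,
$$
\mathbb E\sum_{t<\tau}\|q_t^b-P_i(\cdot\mid s_t)^b\|_1\le\frac{4e^3}{\omega\xi}\le\frac{81}{\omega\xi}.
$$

The log odds $X_t=\log(w_{i+1}(s_t)/w_i(s_t))$ have increments $f_i$, with $|f_i|\le1$. By (A2) and optional stopping,
$$
\mathbb E[X_\tau-X_0]\ge m\,\mathbb E\tau-M-\frac{81}{\omega\xi}.
$$
On the other hand, $X_0\ge-\Lambda$ and $X_\tau\le1+\log(1/\xi)\le1/\xi$. Thus $m\,\mathbb E\tau\le M+\Lambda+82/(\omega\xi)$, and Markov's inequality gives $\Pr(\tau=H)\le\xi$.

Finally, optional stopping gives
$$
\mathbb EW_i(s_H)\le\mathbb EW_{i-1}(s_\tau)+\mathbb Ew_i(s_\tau)\le W_{i-1}+2\xi.\qquad∎
$$

### A.2 Proof of Proposition 1

Let $X=\sum_{k\in R}|\theta_k|$, which starts at zero. By (1), form (PG) preserves $\sum_i\theta_i=L$, and one rollout increases $X$ by at most
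$$
2B\max_{0\le t\le H}w_R(s_t). \tag{4}
$$

**(a)** Take $R=\{2,\dots,K\}$ and $\xi=e^2Kp$. We may assume $\xi<1$. While $X\le1$, we have $\theta_1\ge L-1$ and hence $w_R\le\xi$.

On an on-policy rollout, $w_R(s_t)$ is a martingale in $[0,1]$. The maximal inequality gives
$$
\mathbb E\max_tw_R(s_t)\le\int_0^1\min\{1,\xi/y\}\,dy=\xi\big(1+\log(1/\xi)\big)\le\xi L.
$$
Sum (4) over the rollouts drawn before $X$ first exceeds $1$. By Markov's inequality, $X$ exceeds $1$ with probability at most $2BN\xi L\le15KBNpL$.

**(b)** Put
$$
\xi=eKp^{1/K},\qquad n_0=\Big\lfloor\frac{\log(1/\xi)}{2\log(1/\mu)}\Big\rfloor.
$$
Then $n_0=\Theta(L)$ and $n_0\le L\le H$. The left side of (2) is at least $\mu^n$, so $\chi\le\log(1/\mu)$. Consequently $\xi\le\mu^{2n_0}\le e^{-\chi n_0}$.

We first check that $X\le1$ implies $w_R\le\xi$. Under (PG), this holds because some logit is at least $L/K$. Under (MD), the increments of the logits have $w$-average $\sum_gc_g=0$. By Jensen's inequality, $\sum_ie^{\theta_i}$ never decreases, so it stays above $e^L$.

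While $X\le1$, Lemma 6 therefore applies to every rollout. Call a rollout *good* if it satisfies the conclusion of that lemma.

- Under (PG), a good rollout has $w_R(s_n)\le\xi\mu^{-n}\le\sqrt\xi$ for $n\le n_0$, and $w_R(s_n)\le\xi$ afterwards. By (4), it increases $X$ by at most $2B\sqrt\xi$.
- Under (MD), it increases $X$ by at most $KBe^{-\zeta H}\le KBp^\zeta$, because $w_k(o)/w_k=P_k(o)/\pi_\theta(o)$.

For small enough $c$ and $p$, a total of $p^{-c}$ good rollouts keeps $X\le1$, and hence $w_K\le\xi\le p^c$. The probability that there is a first rollout that is not good is at most $p^{-c}C_1e^{-c_1n_0}\le p^c$. ∎

### A.3 Proof of Theorem 2

**(a)** Let $S$ consist of the personas reachable from $1$ along pairs with $\mathcal C_{ij}\le\kappa$, and let $R$ be its complement. Since $\kappa<\kappa^\star$, we have $K\in R$. Lemma 7(a) gives (2) with $\chi=\min_{i\in S,k\in R}\mathcal C_{ik}>\kappa$. Apply Proposition 1(b).

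**(b)** Take the path from Lemma 8 and put $n_1=\lceil L\rceil$. Constants below depend only on the personas and $\kappa$.

*The samplers.* Fix a consecutive pair $(i,j)$ and $\nu\in\{\nu^+,\nu^-\}$. Let $k$ be the unique minimizer of $D_k(\nu)$. The sampler follows the policy for $n_1$ tokens and then follows $\nu(a\mid z)$. If the next token would violate the budget, it reverts to the policy permanently. It has budget $\kappa$ by construction.

*Claim.* Suppose that $w_i+w_j\ge1-p^{1/4}$ and the logits differ by at most $2L$. If $H\ge CL$, then $w_k(o)\ge1-Kp$ with probability $1-p^{\Omega(1)}$.

The posterior is a martingale during the first $n_1$ tokens. By Markov's inequality, with probability at least $1-2p^{1/4}$, some $l\in\{i,j\}$ has $w_l(s_{n_1})\ge1/4$. Condition on such a prefix, and consider the continuation that never reverts.

The policy gives every continuation at least a quarter of its probability under $P_l$. The cumulative KL cost differs from the realized log-likelihood ratio by a martingale with bounded increments. Together with Lemma 7(b), this bounds the cost of the next $n$ tokens by
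$$
nD_l(\nu)+O(1)+Y_n,
$$
where $Y_n$ is a martingale with bounded increments. Since $D_l(\nu)<\kappa$, Azuma's inequality shows that the cost exceeds $\kappa(n+n_1)$ with probability $e^{-\Omega(n+n_1)}$. Summing over $n$, the sampler reverts with probability $p^{\Omega(1)}$.

For $k'\ne k$, apply Lemma 7(b) to $\log(P_k/P_{k'})$, whose mean is $D_{k'}(\nu)-D_k(\nu)>0$. Except with probability $e^{-\Omega(H-n_1)}$, the last $H-n_1$ tokens add $\Omega(H-n_1)$ to the posterior log odds of $k$ against $k'$. At time $n_1$, these log odds were at least $-2L-n_1\log(1/\mu)$. For large $C$, they end above $L$. This proves the claim.

*The learner.* Spend $n_1$ iterations on each consecutive pair $(i,j)$. In each iteration, draw $o^\pm$ using $\nu^\pm$ and add
$$
\nabla\log\pi_\theta(o^+)-\nabla\log\pi_\theta(o^-)=w(o^+)-w(o^-)
$$
to $\theta$. When the claim's conclusion holds for both rollouts, this update is within $2Kp$ of $e_j-e_i$ in every coordinate. The accumulated error is at most $2K^2n_1p\le1$.

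Inductively, after $t$ iterations on $(i,j)$, the vector $\theta$ is within $2$ of $(n_1-t)e_i+te_j$ in every coordinate. This gives $1-w_i-w_j\le Ke^4\sqrt p$ and logit differences at most $L+5$. So the hypotheses of the claim persist for small $p$. At the end, $w_K\ge1-Ke^4p$. A union bound over at most $2Kn_1$ rollouts completes the proof. ∎

### A.4 Proof of Theorem 3

Shift the initial logits so that $\sum_je^{\theta_j}=1$. Each is then at least $-L-\log K$. Put
$$
\varrho=\frac{K+1}{K-1}\le3,\qquad \xi=\frac{\varepsilon\delta}{144e^4K^2}.
$$
Both $|r_g-\bar r|$ and $\sigma$ lie in $[\alpha b-1,\alpha b+1]$. Hence $A_g$ has the sign of $\beta_g$, and $1/\varrho\le|A_g|\le\varrho$. Since $\sum_gA_g=0$, the update is
$$
\theta'=\theta+\frac\eta2(U-V),\qquad U=\frac2G\sum_{\beta_g=b}A_gw(o_g),\qquad V=\frac2G\sum_{\beta_g=-b}|A_g|w(o_g).
$$
Each logit moves by at most $3\eta/2\le1/2$. During the first $T$ iterations, logits differ by at most $L+3\eta T\le4\eta T$. For large $C$, the assumption on $H$ allows Lemma 9 to be applied at every iteration. Conditionally on the past, for $i<K$,
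$$
\mathbb E\sum_{j\le i}U_j\le\varrho(W_{i-1}+2\xi),\qquad \mathbb E\sum_{j\le i}V_j\ge W_i/\varrho. \tag{5}
$$

Let $\tau$ be the first iteration with $w_K\ge1-\varepsilon$, capped at $T$, and freeze the process at $\tau$. We may assume $\tau\ge1$.

*Step 1: the logits below the target grow slowly.* Let $Y_i=\sum_{j\le i}e^{\theta_j}$. Since $e^y\le1+2y$ on $[0,1/2]$, we have $Y_i'\le Y_i(1+\eta\sum_{j\le i}U_j)$. Using (5) and $Y_iW_{i-1}\le Y_{i-1}$ gives, for $i<K$,
$$
\mathbb E[Y_i'\mid\text{past}]\le(1+6\eta\xi)Y_i+3\eta Y_{i-1}.
$$
This also holds after freezing. Induction on $n$ yields $\mathbb EY_i(n)\le e^{6\eta\xi n}(1+3\eta n)^{i-1}$. By Jensen's inequality,
$$
\mathbb E\log Y_{K-1}(\tau)\le6\eta\xi T+K\log(1+3\eta T).
$$
At time $\tau-1$, we have $\theta_K-\log Y_{K-1}\le\log(1/\varepsilon)$, and one update changes this difference by at most $1$. Therefore, for every $j\le K$,
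$$
\mathbb E\theta_j(\tau)-\theta_j(0)\le6\eta\xi T+K\log(1+3\eta T)+L+\log(eK/\varepsilon). \tag{6}
$$

*Step 2: a positive combination of the logits grows linearly.* Define
$$
\Phi=\sum_{i=1}^{K-1}\varrho^{2(K-1-i)}\sum_{j>i}\theta_j.
$$
Each power of $\varrho$ here is at most $e^4$. So $\Phi$ is a nonnegative combination of the logits with total weight at most $e^4K^2$.

The update preserves $\sum_j\theta_j$. By (5), the conditional expected increase of $\sum_{j>i}\theta_j$ is therefore at least
$$
\frac\eta{2\varrho}(W_i-\varrho^2W_{i-1})-3\eta\xi.
$$
The first terms telescope in $\Phi$. Before $\tau$, we have $W_{K-1}>\varepsilon$, so the conditional expected increase of $\Phi$ is at least
$$
\frac{\eta W_{K-1}}{2\varrho}-3e^4K\eta\xi\ge\frac{\eta\varepsilon}{12}.
$$

*Step 3: comparison.* Optional stopping gives $\mathbb E[\Phi(\tau)-\Phi(0)]\ge\eta\varepsilon\,\mathbb E\tau/12$. Combining this with (6),
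$$
\Pr(\tau=T)\le\frac{\mathbb E\tau}T\le\frac{12e^4K^2}\varepsilon\left(6\xi+\frac{K\log(1+3\eta T)+L+\log(eK/\varepsilon)}{\eta T}\right).
$$
The first term equals $\delta/2$. The second is at most $\delta/2$ when the universal constant $C$ is large enough. ∎

### A.5 Proof of Corollary 4

Fix a prefix. Since $|e^y-1-y|\le y^2$ for $|y|\le1$,
$$
\pm(Z_{i+1}^\pm-Z_i^\pm)\ge(\gamma b-b^2)d_i\ge\gamma b\,d_i/2.
$$
This is (A1).

Let $y(a)=P_{i+1}(a\mid s)/P_i(a\mid s)-1$. Since $\Delta\le\gamma b/14\le1/28$, we have $|y|\le2\Delta$ and $f_i=\log(1+y)\ge y-y^2$. Also $\sum_aP_i|y|=d_i$ and $e^{bu}\le\sqrt e$. Hence
$$
Z_i^+\,\mathbb E_{P_i^b}f_i\ge Z_{i+1}^+-Z_i^+-2\sqrt e\,\Delta d_i\ge\gamma b\,d_i/4.
$$
Dividing by $Z_i^+\le\sqrt e$ gives $\mathbb E_{P_i^b}f_i\ge\gamma b\,d_i/7$. Summing along the response gives (A2). ∎

### A.6 Proof of Proposition 5

*Alignment.* We have $Z_i^\pm=\cosh b\pm\tanh(h_i)\sinh b$ and $d_i=\tanh h_{i+1}-\tanh h_i$. So (A1) holds with $\omega=b$.

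Also $|f_i|\le2\Delta\le1$. On $[0,1]$, the function $\tanh$ is concave with derivative at least $2/5$. Therefore
$$
\mathbb E_{P_i^b}f_i=\Delta\tanh(h_i+b)-\int_{h_i}^{h_i+\Delta}\tanh h\,dh\ge\Delta\big[\tanh(h_i+b)-\tanh(h_i+\Delta/2)\big]\ge\frac{\rho\Delta^2}5.
$$
So (A2) holds with $m=\rho\Delta^2/5$ and $M=0$. Theorem 3 gives both iteration bounds. In (b), it requires a response length of only $O(L^3)$.

*Budget.* Every path must leave persona $1$. For $j>1$,
$$
\mathcal C_{1j}\ge\min_\nu\frac{D_1+D_j}2=-\log\sum_a\sqrt{P_1(a)P_j(a)}=\tfrac12\log\cosh h_j-\log\cosh(h_j/2).
$$
The right side increases with $h_j$, so $\kappa^\star\ge\Delta^2/8-O(\Delta^4)$. The budget of VSPO is at most $b^2/2=(1+\rho)^2\Delta^2/8$. This proves both budget claims.

*Steering the base policy.* Let $\bar a_n$ be the average of the first $n$ tokens, and put $n_0=\lfloor L/2\rfloor$. Steering with $|\beta|\le b\le\Delta$ changes the next-token mean by at most $\Delta$.

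For $n\le n_0$, the posterior mass outside persona $1$ is at most $Kp\,2^n\le\Delta$. The steered mean is then at most $2\Delta$. By Azuma's inequality, $\bar a_{n_0}\le1/8$ except with probability $e^{-\Omega(L)}$.

For $n\ge n_0$, let $j$ be the first index with $\tanh h_j\ge\bar a_n$, or $j=K$ if there is none. Then $\tanh h_j\le\max(\bar a_n,0)+\Delta$. If $j<K$, the function $h\mapsto h\bar a_n-\log\cosh h$ has nonpositive derivative at $h_j$ and second derivative at most $-2/5$ on $[0,1]$. The prior is nonincreasing, so the posterior mass above $j$ is at most $Ke^{-n\Delta^2/5}$. This is at most $\Delta$ for large $L$, since $n_0\Delta^2=\Omega(L^{1/3})$. Thus the steered mean is at most $\max(\bar a_n,0)+3\Delta$.

Now $\bar a_{n+1}-\bar a_n=(a_{n+1}-\bar a_n)/(n+1)$. While $\bar a_n\ge0$, its drift is at most $3\Delta/(n+1)$. The martingale part, started at $n_0$, has increments at most $2/(n+1)$ in absolute value. By the maximal Azuma inequality, it stays in $[-1/16,1/16]$ except with probability $e^{-\Omega(n_0)}$.

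On these events, summing from the last time at which $\bar a_n\le1/8$ gives
$$
\bar a_H\le\frac18+\frac2{n_0}+3\Delta\log H+\frac18<\frac12
$$
for large $L$. The behavior therefore occurs with probability $e^{-\Omega(L)}=p^{\Omega(1)}$. ∎
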